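# Estimating a Latent Time Series when the Covariates Have Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linton, Nielsen and Nielsen (2009) estimate an unrestricted time series $\theta_t$ in the panel regression $Y_{it}=\theta_t+g(X_{it})+u_{it}$, assuming that the covariates cover one fixed set in every period. We ask what can be learned about $\theta_t$ when an integrated process shifts the covariate distribution. We study balanced panels with $n\ge2$ units, $T\to\infty$ periods and i.i.d. errors, under regularity conditions on the covariates and with the smoothness of $g$ exceeding their dimension.

With one stochastic trend, the estimation error acquires a persistent component of order $n^{-1/2}$. Its limit is a Brownian motion evaluated at the integrated reciprocal local time of the trend. Under normal errors, no estimator improves on this in the minimax sense, even in the constant. With two trends and normal errors, every estimator loses a power of $T$, because planar Brownian motion has cut points.

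For normal errors and random walk trends whose bounded steps preserve overlap, the total squared error can be made to vanish uniformly if and only if $T/n\to0$ when there is one trend. Two trends require $n\ge T^{11/8-o(1)}$. With five or more, the critical size is $n=T^{2+o(1)}$.

*Keywords and Phrases:* Cut Points; Local Time; Panel Data; Semiparametric Efficiency; Unit Roots

## 1 Introduction

Panel data are often used to extract a common series, such as productivity or mortality, which is then modelled as though it had been observed. Linton, Nielsen and Nielsen (2009), henceforth LNN, justify this practice when covariates enter nonparametrically. They point out that the response has two possible sources of nonstationarity, the latent series and the covariate distribution, and that one would like to tell them apart.

Their theory treats the two sources unequally. The latent series is arbitrary, but all the covariate densities must stay positive on one compact set, and the estimator uses only data near that set. In their production function example, technology may have a unit root while capital and labour effectively may not. Related work on additive and factor models also keeps the covariates in a fixed region; see Mammen, Støve and Tjøstheim (2009) and Park, Mammen, Härdle and Borak (2009). Bai, Kao and Ng (2009) and Chen, Gao and Li (2012) allow trending regressors that enter linearly. Nonparametric cointegration, as in Wang and Phillips (2009), allows an integrated regressor and an unknown function, but has no free time effects.

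In this paper we allow free time effects, an unknown function and integrated covariates together. Distant periods then have essentially no covariate values in common, and can be compared only through a chain of other periods. The cost depends on the number of stochastic trends. With one trend, we find the limit distribution of a version of the LNN estimator and show that it is efficient under normal errors. The rate is the same as when $g$ is known, but the error is persistent and can distort stationarity tests. With two or more trends, we prove that this rate is unattainable. The linear model has no such distinction.

Several ideas come from elsewhere. Variances of estimated fixed effects are effective resistances; see Tjur (1991) and Jochmans and Weidner (2019). The scale obtained by integrating reciprocal local time appears in Warren and Yor (1998). Cut points give lower bounds on the resistance of a path, and Bäumler and Hutchcroft (2026) record the exponent $3/8$ for the graph of exact self-intersections of planar Brownian motion. In our problem near intersections also carry information and must be controlled.

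Section 2 gives the model and Section 3 the estimator. Section 4 contains the distribution theory and the lower bounds. Section 5 treats time series analysis of the estimates, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Model

We observe $(Y_{it},X_{it})$ for $i\le n$ and $t\le T$, where

$$Y_{it}=\theta_t+g(X_{it})+u_{it},\qquad X_{it}=\mu_t+e_{it}\in\mathbb R^p. \tag{1}$$

The common component $\mu_t$ is unobserved, and $\mu_1=0$. As in LNN, the level is fixed by $\theta_1=0$, and $\theta$ is otherwise unrestricted. We treat it as a parameter; a random series independent of the covariates and errors is handled by conditioning.

Fix an integer $\beta>p$ and a constant $\Lambda>0$. We assume that $g$ belongs to the class $\mathcal G$ of $C^\beta$ functions on $\mathbb R^p$ whose partial derivatives of order $\beta$ are bounded by $\Lambda$. Limits are taken as $T\to\infty$, with $n=n(T)\ge2$ bounded or not. We put $N=nT$.

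Two benchmarks are useful. If $g$ were known up to a constant, the error in estimating $\theta_t$ would be $\bar u_t-\bar u_1$, where a bar denotes a cross-sectional mean. If $g$ were known to be linear, its slope could be estimated with error $O_P(N^{-1/2})$. Since an integrated $\mu_t$ is of order $\sqrt T$, this would add $O_P(n^{-1/2})$ to the error, for any number of trends.

## 3 Estimation

Let $K_h(x)=h^{-p}K(x/h)$ for a density $K$. Define a symmetric $N\times N$ matrix $M$ by

$$z^\top Mz=\int_{\mathbb R^p}\min_{P}\sum_{i,t}\{z_{it}-P(X_{it})\}^2K_h(X_{it}-x)\,dx,$$

where $P$ ranges over polynomials of degree less than $\beta$. Taking $P=0$ shows that $0\le M\le I$.

Let $A$ be the $N\times T$ matrix of time dummies and put $\Gamma=A^\top MA$. Our estimator $\hat\theta$ is $\Gamma^+A^\top MY$ with its first coordinate subtracted from every coordinate, where $\Gamma^+$ is the Moore–Penrose inverse. It minimizes $(Y-A\theta)^\top M(Y-A\theta)$. For $p=1$ and $\beta=2$, this is the LNN estimator with a common bandwidth and with the integral extended to the whole line. It requires no trimming and no knowledge of the trend.

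For a contrast $c\in\mathbb R^T$, meaning a vector with $\sum_tc_t=0$, put

$$V(c)=\sup_{a\in\mathbb R^T}\frac{(c^\top a)^2}{a^\top\Gamma a},$$

with $0/0=0$. When finite, $V(c)=c^\top\Gamma^+c$, which is computable from the covariates. The weights $w=MA\Gamma^+c$ then satisfy

$$c^\top\hat\theta=w^\top Y,\qquad A^\top w=c,\qquad |w|^2\le V(c),\qquad (w^\top z)^2\le V(c)\,z^\top Mz. \tag{2}$$

The inequalities follow from $M^2\le M$ and Cauchy–Schwarz. For $\mathbf g=(g(X_{it}))$ and compactly supported $K$, Taylor's theorem therefore gives, uniformly over $\mathcal G$,

$$(w^\top\mathbf g)^2\le CNh^{2\beta}V(c). \tag{3}$$

## 4 Asymptotic results

ASSUMPTION A.

1. *The $u_{it}$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The $e_{it}$ are i.i.d. copies of a vector $e$. The two arrays and $\mu$ are mutually independent.*
2. *$E|e|^2<\infty$. The density $f$ of $e$ is continuous and positive on an open convex set $U$, and zero elsewhere.*
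3. *$K$ is a product of bounded, symmetric, unimodal densities with compact support.*
4. *$Nh^{2\beta}\to0$ and $n\sqrt T\,h^p/\log N\to\infty$.*

Since $\beta>p$, the bandwidth $h=N^{-1/(\beta+p)}$ satisfies A4 for every sequence $n(T)$. Below, $(\mu_t)_{t\le T}$ is realized for each $T$ on the same space as a standard Brownian motion $B$, with $(\mu,B)$ independent of the two arrays.

### 4.1 Asymptotic results with one trend

Let $B$ be scalar, and let $L(x)$ be its occupation density at $x$ over the time interval $[0,1]$.

A5. *$\mu_t=m_t\iota$ for a unit vector $\iota$. There is an $\omega>0$ such that, for every Lipschitz density $k$ with compact support,*

$$\max_{t\le T}\Big|\frac{m_t}{\omega\sqrt T}-B(t/T)\Big|+\sup_x\Big|\frac{\omega}{\sqrt T}\sum_{t\le T}k(m_t-\omega\sqrt Tx)-L(x)\Big|\xrightarrow{P}0 .$$

For example, let the increments of $m_t$ be a linear process whose coefficients are absolutely summable with nonzero sum. Suppose its innovations are i.i.d. with mean zero, finite variance and a bounded density. Then A5 follows from Duffy (2016, Theorem 3.1 and Remarks 2.4–2.5) and Skorokhod's representation, with $\omega^2$ the long-run variance.

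Write $x=(y,z)$, where $y=\iota^\top x$ and $z$ collects the orthogonal coordinates. Correspondingly, write $e=(e^\parallel,e^\perp)$. Define

$$\tau^2=E\operatorname{Var}(e^\parallel\mid e^\perp),\qquad \kappa=\frac{\omega^2}{\tau^2},\qquad S(x)=\int_0^x\frac{ds}{L(s)},\qquad Z(r)=W\big(S(B(r))\big),$$

where $W$ is an independent two-sided Brownian motion. Almost surely, $L$ is continuous and is positive in the interior of the range of $B$ (Ray, 1963). For fixed $r\in[0,1]$, the point $B(r)$ lies in that interior almost surely, so $Z(r)$ is well defined.

Fix $0=r_0<r_1<\dots<r_q\le1$, and put $t_0=1$ and $t_j=\lceil Tr_j\rceil$ for $j\ge1$. In this subsection $c$ is a nonzero contrast with fixed entries $c_0,\dots,c_q$ at these dates and zeros elsewhere. Let

$$H(x)=\sum_jc_j1\{x<B(r_j)\},\qquad R=\int\frac{H^2}{L},\qquad V_0(c)=\frac{|c|^2}{n}+\frac{\kappa R}{n-1}.$$

The function $H$ vanishes outside the interval spanned by the $B(r_j)$, and $R$ is the variance of $\sum_jc_jZ(r_j)$ given $B$.

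**Theorem 1** *Suppose that A1–A5 hold. Then, along any sequence of $\theta$ and $g\in\mathcal G$, and jointly with $B$,*

$$\sqrt{n-1}\,\Big(\hat\theta_{t_j}-\theta_{t_j}-(\bar u_{t_j}-\bar u_1)\Big)_{j=1}^q\xrightarrow{\mathcal D}\sigma\sqrt\kappa\,\big(Z(r_j)\big)_{j=1}^q. \tag{4}$$

*The left side is asymptotically independent of the errors in periods $t_0,\dots,t_q$. Moreover, $V(c)/V_0(c)\to1$ in probability. If $n\to\infty$ or the errors are normal, then*

$$\frac{c^\top(\hat\theta-\theta)}{\sigma\sqrt{V(c)}}\xrightarrow{\mathcal D}N(0,1).$$

Each period compares values of $g$ at points a distance of order one apart. To compare two distant periods, $g$ must be carried across order $\sqrt T$ such distances, and each has been visited by order $\sqrt T$ periods. These two effects cancel and leave the resistance $\int dx/L(x)$.

In particular, for fixed $n$ the cost of not knowing $g$ does not disappear as $T$ grows. When $p=1$, the linear benchmark has $B(r)^2$ in place of the conditional variance $|S(B(r))|$ of $Z(r)$. Cauchy–Schwarz shows that $B(r)^2$ is smaller. The next result says that the difference cannot be recovered.

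**Theorem 2** *Suppose that A1–A5 hold and the errors are normal. Then, for every $x>0$,*

$$\inf_{\tilde\theta}\ \sup_{\theta,\;g\in\mathcal G}P\Big(|c^\top(\tilde\theta-\theta)|>x\sigma\sqrt{V_0(c)}\Big)\to P(|N(0,1)|>x),$$

*and $\hat\theta$ attains this limit. The infimum is over all estimators, including those that know $\mu$, $f$ and $\sigma$.*

Here and below, the probability averages over the covariates. The least favourable $g$ may therefore not depend on the realized trend.

### 4.2 Asymptotic results with several trends

A6. *All moments of $e$ are finite. For $d=2$ or $d=5$, there are a $d\times p$ matrix $\Pi$ and a standard $d$-dimensional Brownian motion $B$ such that, for every $\alpha>0$,*

$$\max_{t\le T}|\Pi\mu_t-\sqrt TB(t/T)|=O_P(T^\alpha).$$

The approximation holds for a centred random walk whose steps have all moments and a covariance matrix of rank at least $d$ (Einmahl, 1989). Put $\gamma=3/8$ if $d=2$, and $\gamma=1$ if $d=5$.

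**Theorem 3** *Suppose that A1 and A6 hold and the errors are normal. Let $n\ge T^\nu$ for some $\nu\in[0,1+\gamma]$, and let*

$$0<a<\frac{\gamma(\beta+\nu)}{\beta+1+\gamma}.$$

*Then*

$$\inf_{\tilde\theta}\ \sup_{\theta,\;g\in\mathcal G}P\Big((\tilde\theta_T-\theta_T)^2\ge \frac{T^{a}}n\Big)\to1$$

*and*

$$\inf_{\tilde\theta}\ \sup_{\theta,\;g\in\mathcal G}P\Big(\min_{s\in\mathbb R}\sum_t(\tilde\theta_t-\theta_t-s)^2\ge\frac{T^{1+a}}n\Big)\to1 .$$

Since $\beta\ge3$ here, $a=1/4$ is always allowed. The second statement shows that the loss does not come from the normalization $\theta_1=0$. The theorem covers normally distributed $e$, for which every covariate density is positive everywhere.

The obstruction is geometric. A planar path has about $T^{3/8}$ times at which its past and future are separated. The function $g$ can change level at each of these places, with $\theta$ compensating, and only a few periods can detect each change.

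## 5 Time series analysis

Following Hansen, Nielsen and Nielsen (2004), LNN justify treating $\hat\theta$ as observed through the condition

$$\sum_{t\le T}(\hat\theta_t-\theta_t)^2\xrightarrow{P}0. \tag{5}$$

In a balanced panel, their bandwidth conditions entail $T^2/n\to0$. Condition (5) involves every period, including those near the extremes of the trend, so we need some overlap between neighbouring periods.

ASSUMPTION B.

1. *For some $b>0$, we have $|\mu_{t+1}-\mu_t|\le b$ for all $t$, and $U$ contains a closed ball of radius $b$.*
2. *$nh^p/\log N\to\infty$.*

The bandwidth $h=N^{-1/(\beta+p)}$ satisfies B2 whenever $T=O(n)$. For a series $x$, define the centred partial sum process

$$C_T(x;r)=T^{-1/2}\sum_{t\le Tr}\Big(x_t-T^{-1}\sum_sx_s\Big).$$

**Theorem 4** *Suppose that A1–A4 and B1–B2 hold. The following statements hold along any sequence of $\theta$ and $g\in\mathcal G$.*

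*(a) The sum in (5) is $O_P(T^2/n)$.*

*(b) Suppose also that $\mu_t=m_t\iota$, where $m_t$ has i.i.d. increments with mean zero, variance $\omega^2$ and a bounded density. Then the sum in (5) is $O_P(T/n)$, and (5) holds if and only if $T/n\to0$. Moreover, in $D[0,1]$,*

$$\sqrt{n/T}\;C_T(\hat\theta-\theta;\cdot)\Rightarrow\sigma\sqrt\kappa\,\Xi,\qquad \Xi(r)=\int_0^rZ(s)\,ds-r\int_0^1Z(s)\,ds. \tag{6}$$

REMARK 1. The boundary in (b) matters for inference. Suppose that $\theta$ is stationary and independent of the covariates and errors, with $C_T(\theta;\cdot)\Rightarrow\sigma_\theta B^\circ$ for a Brownian bridge $B^\circ$. If $T/n\to\varrho\in(0,\infty)$, then

$$C_T(\hat\theta;\cdot)\Rightarrow\sigma_\theta B^\circ+\sigma\sqrt{\kappa\varrho}\;\Xi,$$

with independent summands. The stationarity test of Kwiatkowski, Phillips, Schmidt and Shin (1992), with $\sigma_\theta>0$ known or consistently estimated, then rejects too often. Indeed, given $\Xi$, the central chi-squares in the expansion of its limit become noncentral. If $g$ were known, the contamination would be $O_P(n^{-1/2})$ whatever the ratio $T/n$.

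REMARK 2. Under A1, A6 and normal errors, no estimator satisfies (5) uniformly in $\theta$ and $g$ unless

$$\liminf\frac{\log n}{\log T}\ge1+\gamma .$$

Otherwise, pass to a subsequence on which the ratio tends to $\nu_0<1+\gamma$. We have

$$1+\frac{\gamma(\beta+\nu_0)}{\beta+1+\gamma}-\nu_0=\frac{(\beta+1)(1+\gamma-\nu_0)}{\beta+1+\gamma}>0,$$

so Theorem 3 gives a contradiction on taking $\nu$ slightly below $\nu_0$, or $\nu=0$ if $\nu_0=0$. Thus two trends require $n\ge T^{11/8-o(1)}$. Five require $n\ge T^{2-o(1)}$, and Theorem 4(a) shows that this exponent is sharp under A2 and B1.

## 6 Conclusions

With one stochastic trend in the covariates, the latent series can be separated from a nonparametric covariate effect at the parametric rate. The exact cost is governed by the reciprocal local time of the trend. A second trend changes the rate, so cointegration among the covariates affects how large a cross-section is needed.

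We have not determined the critical cross-section size for two, three or four trends. Our bounds place its exponent between $11/8$ and $2$. We have also assumed a balanced panel, homoskedastic errors and a location model for the covariates, none of which LNN require.

## A Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. For a function $\phi$, write

$$\bar\phi_t=n^{-1}\sum_i\phi(X_{it}),\qquad SS(\phi)=\sum_{i,t}\{\phi(X_{it})-\bar\phi_t\}^2 .$$

We use the following published results.

* **F1** (Tropp, 2012, Theorem 1.1). Let $Q_l$ be independent nonnegative quadratic forms on a space of dimension $m$. Put $\bar Q=\sum_lEQ_l$ and suppose that $Q_l\le\vartheta\bar Q$. Then, for $\eta\in(0,1)$, the inequality $\sum_lQ_l\ge(1-\eta)\bar Q$ fails with probability at most $m\exp\{-\eta^2/(2\vartheta)\}$.
* **F2** (Lawler, 1996; Lawler, Schramm and Werner, 2001). For planar $B$, the set of cut times $\{t:B[0,t)\cap B(t,1]=\emptyset\}$ has Hausdorff dimension $3/8$ almost surely. Two independent planar Brownian motions, started in a disc of radius $r$ and stopped on leaving the concentric disc of radius $r'$, are disjoint with probability at most $C(r/r')^{5/4}$.
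* **F3** (Beurling's estimate; Lawler, 2005, Section 3.8). Suppose a planar curve comes within $\delta$ of $x$ and reaches distance $r$ from $x$. A Brownian motion from $x$ reaches distance $r$ without hitting the curve with probability at most $C(\delta/r)^{1/2}$.
* **F4** (Lawler and Limic, 2010, Section 5.1). A nondegenerate centred random walk with bounded steps, started at zero, stays above $-x\le0$ for $s$ steps with probability at most $C(1+x)/\sqrt s$.

### A.1 Lemmas

**Lemma 1** *Under A1–A5, $V(c)\le(1+o_P(1))V_0(c)$ for the contrasts of Section 4.1.*

**Proof of Lemma 1.** *Step 1: reduction to partitions and pairs.* By A3, $K$ is a mixture of uniform densities on centred boxes. The minimum of a mixture is at least the mixture of the minima. Integrating over the positions of a box amounts to averaging over the translates of a tiling. Hence

$$a^\top\Gamma a\ge\int\min_{\phi\in\mathcal P_\pi}\sum_{i,t}\{a_t-\phi(X_{it})\}^2\,d\varpi(\pi). \tag{7}$$

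Here $\pi$ specifies the side lengths and offset of a tiling in units of $h$, and $\varpi$ is a fixed probability measure. The space $\mathcal P_\pi$ consists of the functions that are polynomials of degree less than $\beta$ on each cell. For fixed $\pi$, such a polynomial $P$ satisfies, on any cell $E$,

$$\sup_EP^2\le Ch^{-p}\int_EP^2. \tag{8}$$

Let $J=\{t_0,\dots,t_q\}$ and $n'=\lfloor n/2\rfloor$. Put

$$Q(a,\phi)=\sum_{t\in J}\sum_i\{a_t-\phi(X_{it})\}^2+\frac{n-1}{2n'}\sum_{t\notin J}\sum_{l\le n'}\{\phi(X_{2l-1,t})-\phi(X_{2l,t})\}^2 .$$

Averaging the second term over permutations of the units gives the within sum of squares for $t\notin J$; this is the device of Hoeffding (1963). So the sum in (7) is at least the average of the permuted copies of $Q$, all of which have the same law.

Now $1/V(c)=\inf\{a^\top\Gamma a:c^\top a=1\}$. It suffices to prove that, for each fixed $\pi$,

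$$\min\big[1,\;V_0(c)\inf\{Q(a,\phi):c^\top a=1,\ \phi\in\mathcal P_\pi\}\big]\xrightarrow{P}1. \tag{9}$$

Indeed, concavity and dominated convergence then give $E\min\{1,V_0(c)/V(c)\}\to1$.

*Step 2: truncation and concentration.* We identify a scalar $m$ with $m\iota$. Fix a small $\eta>0$. Choose a compact convex $U_0\subset U$ such that $P(e\in U_0)\ge1-\eta$ and

$$\tau_0^2:=E\operatorname{Var}(e_0^\parallel\mid e_0^\perp)\ge(1-\eta)\tau^2,$$

where $e_0$ is $e$ conditioned to lie in $U_0$. This is possible by monotone convergence as $U_0\uparrow U$. Choose $\delta>0$ so small that:

* the closed $2\delta$-neighbourhood of $U_0$ lies in $U$;
* $U_0$ contains a segment of length $2\delta$ parallel to $\iota$;
* $f(x+s)\ge(1-\eta)f(x)$ for $x\in U_0$ and $|s|\le\delta$.

Take $T$ large enough that cells have diameter below $\delta$.

Let $I$ be the interval spanned by the $m_{t_j}$. Put $\ell(m)=\sum_{t\notin J}k(m_t-m)$, where $k$ is a Lipschitz density supported in $[-\delta,\delta]$. By A5 and the positivity of $L$, we have $\ell\ge\sqrt T/C$ on $I$ with probability at least $1-\eta$ for large $T$. We condition on a path $\mu$ in this event.

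For $m\in I$, let $G(m)$ be the union of the cells meeting $m+U_0$. Let $G_t$ be the union of the $G(m)$ over $m\in I$ with $|m-m_t|\le\delta$. Define

$$\hat D(\phi)=\frac1{2n'}\sum_{t\notin J}\sum_{l\le n'}\{\phi(X_{2l-1,t})-\phi(X_{2l,t})\}^2\,1\{X_{2l-1,t},X_{2l,t}\in G_t\},$$

and write its conditional expectation as $D=\sum_{t\notin J}D_t$. If $m\in I$ and $|m-m_t|\le\delta$, the density of $X_{it}$ is bounded below on $G(m)$. On $m+U_0$ it is also at least $(1-\eta)f(\cdot-m)$. Therefore

$$\|\phi\|_m^2:=\min_s\int_{G(m)}(\phi-s)^2\le CD_t,\qquad D_t\ge(1-\eta)^4\operatorname{Var}\phi(m+e_0). \tag{10}$$

For each $m\in I$ there are at least $\sqrt T/C$ such periods, so

$$\|\phi\|_m^2\le CD/\sqrt T. \tag{11}$$

Any two of the sets $G(m)$ making up $G_t$ intersect. By (8) and (11), each summand of $\hat D$, including the factor $1/(2n')$, is thus at most $CD/(n\sqrt Th^p)$. These forms depend on at most $CTh^{-p}\le CN^2$ coefficients. By F1 and A4, with probability tending to one,

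$$\hat D(\phi)\ge(1-\eta)D(\phi)\quad\text{for all }\phi\in\mathcal P_\pi. \tag{12}$$

*Step 3: comparing distant levels.* We use a conditional form of the variance bound of Cacoullos and Papathanasiou (1989). Let $f_0$ be the density of $e_0$, and put

$$\psi(y,z)=y-E(e_0^\parallel\mid e_0^\perp=z),\qquad k_0(y,z)=\tau_0^{-2}\int_y^\infty\psi(s,z)f_0(s,z)\,ds .$$

Then $k_0$ is a bounded probability density, supported in $U_0$ by convexity. Let $F(m)=\int\phi(m+x)k_0(x)\,dx$. By Fubini's theorem, $F$ is absolutely continuous, with

$$F'(m)=\tau_0^{-2}E[\phi(m+e_0)\psi(e_0)].$$

Since $\psi(e_0)$ has mean zero and variance $\tau_0^2$, we get $\tau_0^2F'(m)^2\le\operatorname{Var}\phi(m+e_0)$. Hence (10) gives

$$D\ge\sum_{t\notin J}\int_Ik(m_t-m)D_t\,dm\ge(1-\eta)^5\tau^2\int_IF'^2\ell .$$

With $H_T(m)=\sum_jc_j1\{m<m_{t_j}\}$, we have $\sum_jc_jF(m_{t_j})=\int_IF'H_T$. By A5, $\int_IH_T^2/\ell=\omega^2R+o_P(1)$. Cauchy–Schwarz now yields

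$$\Big\{\sum_jc_jF(m_{t_j})\Big\}^2\le(1-\eta)^{-5}\{\kappa R+o_P(1)\}D, \tag{13}$$

with a remainder that does not depend on $\phi$.

*Step 4: the periods in $J$.* By Markov's inequality, except on an event of probability $(q+1)\sqrt\eta$, every $t\in J$ has at least $(1-\sqrt\eta)n$ units with $e_{it}\in U_0$. Let $\phi_t^\circ$ be the mean of $\phi(X_{it})$ over these units.

Expand $\phi$ minus a constant in an orthonormal basis of the piecewise polynomials on $G(m_t)$. There are at most $Ch^{-p}$ basis functions, and each has a sample mean with variance at most $C/n$. So, uniformly in $\phi$,

$$\{\phi^\circ_t-E\phi(m_t+e_0)\}^2\le O_P(h^{-p}/n)\,\|\phi\|^2_{m_t}.$$

Also $\{E\phi(m_t+e_0)-F(m_t)\}^2\le C\|\phi\|_{m_t}^2$, because $f_0$ and $k_0$ are bounded densities on $U_0$. By (11) and A4, both bounds are $o_P(1)D$. Thus (13) remains true with $\phi^\circ_{t_j}$ in place of $F(m_{t_j})$.

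Finally, by (12),

$$Q(a,\phi)\ge(1-\sqrt\eta)n\sum_{t\in J}(a_t-\phi_t^\circ)^2+(1-\eta)(n-1)D.$$

Cauchy–Schwarz gives, for all $a$ and $\phi$,

$$(c^\top a)^2\le\Big[\frac{|c|^2}{(1-\sqrt\eta)n}+\frac{\kappa R+o_P(1)}{(1-\eta)^6(n-1)}\Big]Q(a,\phi).$$

Letting $\eta\downarrow0$ proves (9). ∎

**Lemma 2** *Assume A1, A2 and A5. Let $\Phi'$ and $\chi$ be smooth with compact support, with $\chi=0$ if $p=1$. Put*

$$\phi(y,z)=\Phi\Big(\frac{y-\chi(z)}{\omega\sqrt T}\Big),\qquad \tau_\chi^2=\operatorname{Var}\{e^\parallel-\chi(e^\perp)\}.$$

*Then the derivatives of $\phi$ of orders $1,\dots,\beta$ are uniformly $O(T^{-1/2})$, and*

$$c^\top\bar\phi\xrightarrow{P}\int\Phi'H,\qquad\frac{SS(\phi)}{n-1}\xrightarrow{P}\frac{\tau_\chi^2}{\omega^2}\int\Phi'^2L,\qquad\max_{i,t}\frac{|\phi(X_{it})-\bar\phi_t|}{\sqrt n}\xrightarrow{P}0 .$$

*The periods $t_0,\dots,t_q$ contribute $O_P(n/T)$ to $SS(\phi)$.*

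**Proof of Lemma 2.** The derivative bounds follow from the chain rule. Put $\zeta_{it}=e_{it}^\parallel-\chi(e_{it}^\perp)$ and $x_t=m_t/(\omega\sqrt T)$. We have $|\phi(X_{it})-\Phi(x_t)|\le C|\zeta_{it}|/\sqrt T$ and $\max|\zeta_{it}|=o_P(\sqrt N)$. These give the first and third limits and the last assertion.

For the second limit, write

$$\phi(X_{it})=\Phi(x_t)+\Phi'(x_t)\frac{\zeta_{it}}{\omega\sqrt T}+\epsilon_{it},\qquad|\epsilon_{it}|\le C\min\Big(\frac{|\zeta_{it}|}{\sqrt T},\frac{\zeta_{it}^2}{T}\Big).$$

By dominated convergence, $\sum\epsilon_{it}^2=o_P(n)$. The cross-sectional sample variances $s_t^2$ of the $\zeta_{it}$ are i.i.d. with mean $\tau_\chi^2$. They are independent of $\mu$ and uniformly integrable over $n$. The weak law of large numbers and A5 give

$$T^{-1}\sum_t\Phi'(x_t)^2s_t^2\xrightarrow{P}\tau_\chi^2\int_0^1\Phi'(B(r))^2dr=\tau_\chi^2\int\Phi'^2L .$$

This proves the second limit. ∎

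**Lemma 3** *Assume A1 with normal errors. Let $\psi_j$ be finitely many nonrandom functions, and put $\phi_v=\sum_jv_j\psi_j$. Let $\xi$ have i.i.d. $N(0,\lambda^2)$ coordinates. For any nonrandom contrast $c\ne0$, define*

$$V_*=\frac{\sigma^2|c|^2}n+\sup_v\frac{(c^\top\bar\phi_v)^2}{SS(\phi_v)/\sigma^2+|v|^2/\lambda^2}.$$

*Let $x>0$ be a function of $(X,\mu,B)$, and put $\Psi(s)=P(|N(0,1)|>s)$. Then every estimator, even one using $(\mu,B)$, satisfies*

$$\sup_{\theta,\;g\in\mathcal G}P(|c^\top(\tilde\theta-\theta)|>x)\ge E\Psi(x/\sqrt{V_*})-P(\phi_\xi\notin\mathcal G).$$

**Proof of Lemma 3.** Draw $\alpha_t$ independently from $N(0,\lambda_1^2)$, and set $\theta_t=\alpha_t-\alpha_1$ and $g=\alpha_1+\phi_\xi$. The posterior distribution of $c^\top\theta$ is normal with variance

$$\sup_{a,v}\frac{(c^\top a)^2}{\sigma^{-2}\{n|a-\bar\phi_v|^2+SS(\phi_v)\}+|v|^2/\lambda^2+|a|^2/\lambda_1^2}.$$

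This increases to $V_*$ as $\lambda_1\to\infty$. Among intervals of length $2x$, the one centred at the posterior mean has the largest posterior probability. Averaging over the prior and removing the event $g\notin\mathcal G$ proves the claim. ∎

For the next lemma, fix $\alpha\in(0,1/20)$. Given $\varepsilon>0$, put $\delta=\varepsilon^{1+10\alpha}$ and $s_k=k\varepsilon^2$. For $r\in(0,1/4)$, let $\mathcal K_r$ be the set of $k$ such that

$$[s_k,s_{k+1}]\subset[r,1-r]\quad\text{and}\quad\operatorname{dist}(B[0,s_k],B[s_{k+1},1])>\delta .$$

**Lemma 4** *For Brownian motion in dimension $d=2$ or $d=5$,*

$$\lim_{r\downarrow0}\ \liminf_{\varepsilon\downarrow0}P(\#\mathcal K_r\ge\varepsilon^{-2\gamma+3\alpha})=1 .$$

**Proof of Lemma 4.** By Lévy's modulus of continuity, with probability tending to one,

$$|B(t)-B(s)|\le|t-s|^{(1-\alpha)/2}\quad\text{whenever }|t-s|\le\varepsilon^2. \tag{14}$$

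*The case $d=5$.* Suppose that (14) holds and the two pieces of the path are within $\delta$ of each other. Then $|B(s_{k+1}+j\delta^2)-B(s_k-i\delta^2)|\le3\delta^{1-\alpha}$ for some integers $i,j\ge0$. This has probability at most

$$C\delta^{5-5\alpha}\sum_{i,j\ge0}\{\varepsilon^2+(i+j)\delta^2\}^{-5/2}\le C\delta^{1-5\alpha}/\varepsilon\to0 .$$

So all but $o_P(\varepsilon^{-2})$ of the intervals in $[r,1-r]$ qualify.

*The case $d=2$.* By F2, the cut times in $[2r,1-2r]$ have dimension above $3/8-\alpha$ with probability tending to one as $r\downarrow0$. Lower box dimension is at least Hausdorff dimension, and fixed times in $(0,1)$ are almost surely not cut times. On that event, for small $\varepsilon$, at least $\varepsilon^{-3/4+2\alpha}$ intervals in $[r,1-r]$ therefore satisfy

$$B[0,s_k]\cap B[s_{k+1},1]=\emptyset .$$

Call such a $k$ *bad* if $k\notin\mathcal K_r$. We show that few are bad.

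Since points are polar, we can choose a constant $\rho_*>0$ such that, with probability arbitrarily close to one,

$$\operatorname{dist}(B(0),B[r,1])>3\rho_*,\qquad\operatorname{dist}(B(1),B[0,1-r])>3\rho_*. \tag{15}$$

We bound the probability that $k$ is bad and (14)–(15) hold. Move $B(s_k)$ to the origin. The past run backwards from $s_k$ and the future run from $s_{k+1}$ are independent Brownian motions $B^-$ and $B^+$. Extend both indefinitely and independently. Condition on $B^+(0)$, which has modulus at most $\rho_0=\varepsilon^{1-\alpha}$ by (14).

Put $\rho_j=2^j\rho_0$, and let $j_*$ be the largest $j$ with $4\rho_j\le\rho_*$. Let $E_j$ be the event that $B^-$ and $B^+$, stopped at radius $\rho_j$, are disjoint, with $E_0$ the sure event. By F2,

$$P(E_j)\le C(\rho_0/\rho_j)^{5/4}.$$

Let $x$ be the position of $B^+$ when it first comes within $\delta$ of $B^-[0,s_k]$. Let $j$ be the largest index at most $j_*$ with $\rho_j\le|x|$, or $j=0$ if there is none. On the event being bounded, $E_j$ holds. Given $B^-$, it has been decided by the time $B^+$ reaches $x$.

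Suppose first that $j<j_*$. By (15), $B^+$ must continue from $x$ to radius $\rho_*$ while avoiding $B^-[0,s_k]$, and that path also reaches radius $\rho_*$. By the strong Markov property and F3, the conditional probability of this is at most

$$C(\delta/\rho_j)^{1/2}\sup_{|y|\le3\rho_j}p_j(y).$$

Here $p_j(y)$ is the probability that a Brownian motion from $y$ reaches radius $\rho_*$ while avoiding the part of $B^-$ between its first visits to radii $4\rho_j$ and $\rho_*$.

Stop that Brownian motion at radius $4\rho_j$ and bound the Poisson kernel. This shows that the supremum is at most $C\bar p_j$, where $\bar p_j$ is the average of $p_j$ over the circle of radius $4\rho_j$. By F2 and the strong Markov property of $B^-$ at that radius,

$$E[1_{E_j}\bar p_j]\le C(\rho_0/\rho_j)^{5/4}(\rho_j/\rho_*)^{5/4}.$$

So index $j$ contributes at most $C\rho_0^{5/4}(\delta/\rho_j)^{1/2}$.

If $j=j_*$, then (15) forces $B^+$ to travel distance $\rho_*$ from $x$ while avoiding a path of diameter above $3\rho_*$. The bound on $P(E_{j_*})$ and F3 give the same estimate.

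Summing over $j$ and $k$, the expected number of bad indices on (14)–(15) is at most

$$C\varepsilon^{-2}\rho_0^{5/4}(\delta/\varepsilon)^{1/2}=C\varepsilon^{-3/4+15\alpha/4}=o(\varepsilon^{-3/4+2\alpha}).$$

Markov's inequality completes the proof. ∎

**Lemma 5** *Let $V_t$ be $V(c)$ for the contrast $\theta_t-\theta_1$. Under the conditions of Theorem 4(a), $\sum_tV_t=O_P(T^2/n)$. Under those of Theorem 4(b), $\sum_tV_t=O_P(T/n)$.*

**Proof of Lemma 5.** Choose a closed ball $U_0\subset U$ of radius $b+b'$, with $b'>0$. Let $f_*>0$ be a lower bound for $f$ on a neighbourhood of $U_0$. Fix $\pi$. Apply F1 and (8), with $\vartheta=C/(nh^p)$, to each period $t$ and each cell meeting $\mu_t+U_0$. By B2 and a union bound, with probability tending to one,

$$\sum_i\{a_t-\phi(X_{it})\}^2\ge\frac{nf_*}2\int_{\mu_t+U_0}(a_t-\phi)^2\quad\text{for all }t,\ a\text{ and }\phi\in\mathcal P_\pi .$$

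By Fubini's theorem, with probability tending to one this holds for a set of $\pi$ of $\varpi$-measure at least $1/2$.

Consider sets of periods $\mathcal T_j$ such that each period belongs to at most two of them, and each $\{\mu_t:t\in\mathcal T_j\}$ lies in a ball of radius $b$. The sets $\mu_t+U_0$, $t\in\mathcal T_j$, then share a ball of radius $b'$. So (7) gives

$$a^\top\Gamma a\ge\frac nC\sum_j\min_s\sum_{t\in\mathcal T_j}(a_t-s)^2. \tag{16}$$

Taking $\mathcal T_j=\{j,j+1\}$ gives $V_t\le Ct/n$, which proves the first claim.

For the second claim, let $I_j=[jb,(j+1)b)$ and $\ell_j=\#\{t:m_t\in I_j\}$. The walk cannot jump over any $I_j$. Take $\mathcal T_j=\{t:m_t\in I_j\cup I_{j+1}\}$, and let $\Sigma_j$ be the $j$th term of the sum in (16). If $\bar a_j$ is the mean of $a_t$ over the visits to $I_j$, then for visited intervals

$$(\bar a_j-\bar a_{j+1})^2\le(\ell_j^{-1}+\ell_{j+1}^{-1})\Sigma_j,\qquad (a_t-\bar a_j)^2\le\Sigma_j\ \text{ when }m_t\in I_j .$$

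Hence $V_t\le C(1+R_t)/n$, where $R_t$ is the sum of $1/\ell_j$ over the $I_j$ that meet the segment from $m_1$ to $m_t$. It remains to show that $T^{-1}\sum_tR_t=O_P(1)$.

Assumption A5 holds for this walk, and together with the positivity of $L$ it gives $R_T=O_P(1)$. Let $E_{jt}$ be the event that $I_j$ is visited both in $[1,t]$ and in $[t,T]$. Then

$$R_t\le R_T+\sum_j1_{E_{jt}}/\ell_j. \tag{17}$$

We claim that, for any starting point, the number $\ell$ of visits to $I_j$ during $t$ periods satisfies

$$P(1\le\ell\le k)\le C(k/\sqrt t)^{3/4}. \tag{18}$$

On $\{\ell\ge1\}$, let $\Theta$ be the number of periods from the first visit to the end, inclusive. For $s\le t/2$, the Berry–Esseen theorem bounds the probability that $m_{t-s}$ lies in a given interval of length $x$ by $C(1+x)/\sqrt t$. The largest displacement in the next $s$ steps is independent of $m_{t-s}$ and has mean at most $C\sqrt s$. Hence $P(\ell\ge1,\Theta\le s)\le C\sqrt{s/t}$ for all $s\ge1$, and so

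$$E[\Theta^{-3/8};\ell\ge1]\le Ct^{-3/8}.$$

By F4, a return time to $I_j$ truncated at $\Theta$ has conditional mean at most $C\sqrt\Theta$. If $\ell\le k$, the first $k$ truncated return times sum to at least $\Theta$. Markov's inequality gives

$$P(\ell\le k\mid\Theta)\le\min(1,Ck/\sqrt\Theta)\le C(k/\sqrt\Theta)^{3/4},$$

and (18) follows.

Apply (18) before and after time $t$, using the Markov property. With $x_t=\{t(T-t+1)\}^{1/4}$, we obtain $P(E_{jt},\,\ell_j\le k)\le C(k/x_t)^{3/2}$. Thus

$$E[1_{E_{jt}}/\ell_j]\le\sum_{k\ge1}k^{-2}\min\{1,C(k/x_t)^{3/2}\}\le C/x_t .$$

With probability arbitrarily close to one, only intervals with $|j|\le C\sqrt T$ are visited. Since $T^{-1}\sum_t\sqrt T/x_t=O(1)$, the second claim follows from (17). ∎

### A.2 Proof of Theorem 1

By Lemma 1, $V(c)$ is finite with probability tending to one. Put $\mathbf d=\sqrt{n-1}\,(w-Ac/n)$. By (2), $\mathbf d$ is orthogonal to $Ac$, so Lemma 1 gives

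$$|\mathbf d|^2\le(n-1)\{V(c)-|c|^2/n\}\le\kappa R+o_P(1). \tag{19}$$

By (3) and A4,

$$\sqrt{n-1}\;c^\top(\hat\theta-\theta-\bar u)=\mathbf d^\top u+o_P(1). \tag{20}$$

We next show that (19) forces $\mathbf d$ to be close to an explicit vector. For $\phi$ as in Lemma 2, let $\mathbf d_\phi$ have entries

$$-\kappa\{\phi(X_{it})-\bar\phi_t\}/\sqrt{n-1}.$$

The vector $\boldsymbol\phi=(\phi(X_{it}))$ satisfies $\boldsymbol\phi^\top M\boldsymbol\phi\le CNh^2/T$, so $w^\top\boldsymbol\phi=O_P(h)$ by (2). Lemma 2 now gives

$$\mathbf d^\top\mathbf d_\phi=\kappa(c^\top\bar\phi-w^\top\boldsymbol\phi)\xrightarrow{P}\kappa\int\Phi'H,\qquad|\mathbf d_\phi|^2\xrightarrow{P}\kappa\frac{\tau_\chi^2}{\tau^2}\int\Phi'^2L .$$

Together with (19), this yields

$$|\mathbf d-\mathbf d_\phi|^2\le\kappa\int\Big(\Phi'-\frac HL\Big)^2L+\kappa\Big(\frac{\tau_\chi^2}{\tau^2}-1\Big)\int\Phi'^2L+o_P(1), \tag{21}$$

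where $H/L$ is set to zero off the support of $H$.

Choose a countable family of $\Phi'$ that is dense in $L^2(\mathbb R)$, and a sequence of $\chi$ with $\tau_\chi^2\to\tau^2$. Enumerate the resulting pairs, and denote the corresponding functions by $\phi_1,\phi_2,\dots$. Almost surely, $H/L\in L^2$ and $L$ is bounded. So the minimum of the leading expression in (21) over the first $m$ pairs tends to zero almost surely as $m\to\infty$.

Letting $T\to\infty$ and then $m\to\infty$, we deduce from Lemma 2 that, in probability,

$$|\mathbf d|^2\to\kappa R,\qquad\max_{i,t}|d_{it}|\to0,\qquad\sum_{t\in J}\sum_id_{it}^2\to0. \tag{22}$$

Conditionally on $(X,\mu,B)$, the Lindeberg–Feller theorem shows that $\mathbf d^\top u$ is asymptotically $N(0,\sigma^2\kappa R)$. By (20) and the Cramér–Wold device, this is (4). The last limit in (22) gives the asymptotic independence.

By (19) and (22), both $V(c)$ and $|w|^2$ equal $(1+o_P(1))V_0(c)$. The final assertion now follows from (3), using exact normality of $w^\top u$ or, when $n\to\infty$, the fact that $\max|w_{it}|/|w|\to0$. ∎

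### A.3 Proof of Theorem 2

Theorem 1 shows that $\hat\theta$ attains the limit uniformly. For the lower bound, apply Lemma 3 with the functions $\phi_1,\dots,\phi_m$ just constructed and $\lambda^2=\sqrt T/(n-1)$. The derivatives of $\phi_\xi$ of order $\beta$ are $O_P(T^{-1/4})$, so $P(\phi_\xi\notin\mathcal G)\to0$.

Restrict $v$ to coordinate vectors and use Lemma 2. This gives

$$(n-1)\Big(\frac{V_*}{\sigma^2}-\frac{|c|^2}n\Big)\ge\max_{j\le m}\frac{\omega^2(\int\Phi_j'H)^2}{\tau_{\chi_j}^2\int\Phi_j'^2L}-o_P(1).$$

The maximum increases to $\kappa R$ almost surely as $m\to\infty$. Lemma 3, with threshold $x\sigma\sqrt{V_0(c)}$, therefore bounds the lower limit of the minimax probability by $\Psi(x)$. ∎

### A.4 Proof of Theorem 3

Choose $\eta$ and $a'$ such that

$$a<a'<2\eta\gamma,\qquad 2\eta(\beta+1+\gamma)<\beta+\nu. \tag{23}$$

Then $0<\eta<1/2$. Put $\rho=T^{1/2-\eta}$ and $\delta=10T^{-\eta}$. Define $\varepsilon$ by $\delta=\varepsilon^{1+10\alpha}$, where $\alpha$ will be small.

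*The prior.* Let $\psi\ge0$ be smooth, supported in the ball of radius 3 in $\mathbb R^d$, and satisfy $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. In Lemma 3 take

$$\psi_j(x)=\psi(\Pi x/\rho-j)\quad(|j|\le T),\qquad\lambda=\rho^\beta/\log T .$$

Since $\max_j|\xi_j|=O_P(\lambda\sqrt{\log T})$, we have $P(\phi_\xi\notin\mathcal G)\to0$. This prior does not depend on the trend.

*A poorly identified direction.* Fix a small $r$. We work on the event where the following hold:

* the modulus bound (14);
* $|\Pi\mu_t-\sqrt TB(t/T)|\le\rho$ for all $t$, and $\sup|B|\le\log T$;
* $k_*:=\#\mathcal K_r\ge\varepsilon^{-2\gamma+3\alpha}$.

By A6 and Lemma 4, the lower limit of its probability tends to one as $r\downarrow0$.

For $k\in\mathcal K_r$, let $\phi^{(k)}$ be the sum of those $\psi_j$ for which $\rho j$ is within $5\rho$ of $\sqrt TB[s_{k+1},1]$. This function takes values in $[0,1]$ and has Lipschitz constant at most $C/\rho$. It equals one when $\Pi x$ is within $2\rho$ of $\sqrt TB[s_{k+1},1]$. Because $\delta\sqrt T=10\rho$, it equals zero when $\Pi x$ is within $2\rho$ of $\sqrt TB[0,s_k]$.

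Put $\phi_v=k_*^{-1}\sum_{k\in\mathcal K_r}\phi^{(k)}$. Its coefficients lie in $[0,1]$. Splitting time into intervals of length $\delta^2$ and using (14) shows that at most $C\delta^{-2-5\alpha}$ of them are nonzero. By (23), for small $\alpha$ and large $T$,

$$|v|^2/\lambda^2\le T^{2\eta-(1-2\eta)\beta+O(\alpha)}\le nT^{-2\eta\gamma}. \tag{24}$$

If $|\Pi e|\le\rho$, then $\phi^{(k)}(\mu_t+e)=\phi^{(k)}(\mu_t)$ unless $t/T\in(s_k,s_{k+1})$. At most $2k_*T\varepsilon^2$ periods fall in such an interval, and each falls in only one. Since $e$ has all moments,

$$E[SS(\phi_v)\mid\mu,B]\le n\Big\{2k_*T\varepsilon^2\frac{CE|e|^2}{k_*^2\rho^2}+TP(|\Pi e|>\rho)\Big\}\le nT^{-2\eta\gamma+O(\alpha)}. \tag{25}$$

*Conclusion.* Let $c$ be either the contrast $\theta_T-\theta_1$, or the mean of the last $\lfloor rT\rfloor$ coordinates minus the mean of the first $\lfloor rT\rfloor$. In both cases,

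$$E[\,|c^\top\bar\phi_v-1|\mid\mu,B]\le2P(|\Pi e|>\rho)\to0 .$$

For small $\alpha$, (24) and (25) therefore imply that $nV_*/T^{a'}\to\infty$ in probability on our event. By Lemma 3, the worst-case probability that

$$\{c^\top(\tilde\theta-\theta)\}^2>T^{a'}/n$$

is asymptotically at least the probability of that event, uniformly over estimators.

The first contrast gives the first statement on letting $r\downarrow0$. The second has $|c|^2=2/\lfloor rT\rfloor$, and

$$\min_s\sum_t(\tilde\theta_t-\theta_t-s)^2\ge\frac{\{c^\top(\tilde\theta-\theta)\}^2}{|c|^2}.$$

Since $a'>a$, the second statement follows in the same way. ∎

### A.5 Proof of Theorem 4

By (2) and (3), the mean squared error of $\hat\theta_t$ given the covariates is at most $(\sigma^2+CNh^{2\beta})V_t$. Lemma 5 gives both $O_P$ bounds.

We turn to (6), noting that B2 forces $n\to\infty$. By Cauchy–Schwarz, the increment of the left side of (6) over $[r,r']$ is at most

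$$(r'-r+T^{-1})^{1/2}\Big\{\frac nT\sum_t(\hat\theta_t-\theta_t)^2\Big\}^{1/2}$$

in absolute value. This proves tightness.

Let $\mathbf d(s)$ be the vector $\mathbf d$ for the contrast $\theta_{\lceil Ts\rceil}-\theta_1$, and put $\Omega(s,s')=E[Z(s)Z(s')\mid B]$. By (22) and polarization, for fixed $s$ and $s'$,

$$\mathbf d(s)^\top\mathbf d(s')\xrightarrow{P}\kappa\Omega(s,s'),\qquad\|\mathbf d(s)\|_\infty\xrightarrow{P}0 .$$

Lemma 5 gives $\int_0^1|\mathbf d(s)|^2ds=O_P(1)$, and hence $\int_0^1\Omega(s,s)\,ds<\infty$ almost surely by Fatou's lemma. Convergence in measure together with a bound in $L^2$ implies convergence in $L^1$. Therefore

$$\iint|\mathbf d(s)^\top\mathbf d(s')-\kappa\Omega(s,s')|\,ds\,ds'\xrightarrow{P}0,\qquad\int\|\mathbf d(s)\|_\infty\,ds\xrightarrow{P}0. \tag{26}$$

A fixed linear combination of values of the left side of (6) has the form

$$\sqrt n\int_0^1a_T(s)\big(\hat\theta_{\lceil Ts\rceil}-\theta_{\lceil Ts\rceil}\big)\,ds,$$

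where the step functions $a_T$ are uniformly bounded, integrate to zero, and converge almost everywhere to a function $a$. The term $\bar u_1$ cancels. The terms $\bar u_t$ contribute variance $O(1/T)$. The bias is $o_P(1)$ by (3) and Lemma 5.

What remains is $(1+o(1))\{\int a_T(s)\mathbf d(s)\,ds\}^\top u$. By (26) and the conditional Lindeberg–Feller theorem, this is asymptotically normal with conditional variance $\sigma^2\kappa\iint a(s)a(s')\Omega(s,s')\,ds\,ds'$. This proves (6).

Finally,

$$\frac nT\sum_t(\hat\theta_t-\theta_t)^2\ge\frac nT\,C_T(\hat\theta-\theta;1/2)^2\xrightarrow{\mathcal D}\sigma^2\kappa\,\Xi(1/2)^2 .$$

Given $B$, the variable $\Xi(1/2)$ is normal with variance $\frac14\int(F_1-F_2)^2/L$. Here $F_1(x)$ and $F_2(x)$ are the times that $B$ spends above $x$ in the two halves of $[0,1]$. The variance is positive almost surely, because the two halves have different maxima. So the limit has no atom at zero, and (5) implies $T/n\to0$. ∎
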